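# Merging Strategies in Best Response Games on Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the players on a regular graph all switch to their best responses at once the result is a cellular automaton, but only special automata arise in this way. We ask what can be seen by an observer who is unable to tell some of the strategies apart. Every automaton whose rule depends only on the multiset of neighbouring states can be obtained by merging strategies, vertex for vertex and step for step. We determine how many strategies this takes, up to a factor depending only on the degree. For each fixed degree $d\ge2$, every such automaton with $q$ states comes from a game with $O(q^{d-1+1/d})$ strategies, and as $q\to\infty$ almost all of them need this many. On the circle the order is $q^{3/2}$. The construction connects the convex geometry of best responses with chains in random partial orders. To carry it out we prove that any $m$ points in a product of $d$ sets have expected width $O_d(m^{1-1/d})$ when the sets are independently put in uniformly random orders.

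## 1 Introduction

Games played on networks are a standard way of modelling how local incentives shape a population. Each player meets only its neighbours and revises its strategy by a simple rule, such as imitation [16] or best response [9]. When the network is regular and the revisions are simultaneous, the population is a cellular automaton. With two strategies, best response is a threshold rule, and on a finite graph it settles into a cycle of length one or two [10]. With more strategies much richer behaviour is possible.

Southwell and Cannings [17] studied which cellular automata are best response games. They observed that many automata are excluded because best response regions are convex. One of these is rule 90, in which each vertex of the circle adds the states of its two neighbours modulo 2. Yet their example of complicated dynamics is a three strategy game that reduces to rule 90, and the reduction consists of treating two of the strategies as the same. One extra strategy has removed the obstruction. This suggests the question we answer here: *how many strategies does it take to obtain an arbitrary automaton from a best response game by merging strategies?*

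Suppose the automaton has $q$ states and the graph has fixed degree $d\ge2$. It is easy to manage with one strategy for each possible neighbourhood, which is of order $q^d$ strategies. We show that the true order, both for the worst automaton and for almost every automaton, is

$$q^{\,d-1+1/d}.$$

More generally, for rules whose values lie in a given set of $p\ge2$ states, the order is $p^{1/d}q^{d-1}$. The upper bounds are theorems 3.1 and 5.3, and the lower bound is theorem 4.1.

The closest earlier work that we know of concerns functions represented by labelled linear forms, where an input receives the label of the largest form [13]. Nearest neighbour representations are a special case. Hajnal, Liu and Turán [12] showed that $O(2^n/n)$ prototypes suffice for any Boolean function of $n$ variables, and Anthony [1] recently showed that almost all such functions need more than $2^{n-1}/n^2$. The first bound splits a fixed family of simplices according to the labels, and the second counts sign patterns. In our setting, where the number of labels grows, those methods leave the exponent anywhere between $d-1$ and $d$. To locate it we adapt the simplices to the rule, and we count in the manner of Chow [5] and of Graham, Yao and Yao [11].

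We begin with the circle, where the construction is easiest to see. All proofs are in the appendix.

### 1.1 Definitions

Let $S$ be a set of $q$ states and let $\mathbb P^d(S)$ be the set of multisets of $d$ elements of $S$. A *rule* is a map $f:\mathbb P^d(S)\to S$. It defines an automaton on every $d$-regular graph, in which each vertex simultaneously takes the value of $f$ on the states of its neighbours. These are the *regular automata* of [17]. The circle is the case $d=2$.

A *game* consists of a set $\zeta$ of $k$ strategies and a real $k\times k$ payoff matrix $\mathbf M$. Its rule $F:\mathbb P^d(\zeta)\to\zeta$ sends $D$ to the strategy $c$ that maximises $\sum_{a\in D}\mathbf M_{c,a}$. As in [17], we only consider games in which this strategy is always unique. Sums over multisets, and images of multisets, respect multiplicity.

The game *reduces to* $f$ if there is a surjection $\pi:\zeta\to S$ such that

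$$\pi(F(D))=f(\pi(D))\qquad\text{for all }D\in\mathbb P^d(\zeta).$$

An observer who sees $\pi(c)$ in place of $c$ then sees the automaton $f$, on every $d$-regular graph and from every initial configuration. We write $\kappa(f)$ for the least number of strategies in a game that reduces to $f$.

Our lower bound holds under a weaker requirement. The game *encodes* $f$ if there are maps $\iota:S\to\zeta$ and $\pi:\zeta\to S$ such that

$$\pi(F(\iota(D)))=f(D)\qquad\text{for all }D\in\mathbb P^d(S).$$

This asks only for one correct step from a prepared configuration. A game that reduces to $f$ also encodes it, since we may take $\iota$ to be a right inverse of $\pi$.

Throughout, implied constants depend only on $d$.

### 1.2 Examples on the circle

Rule 90 has $f(\{0,0\})=f(\{1,1\})=0$ and $f(\{0,1\})=1$. It is not the rule of a two strategy game, because the payoff against $\{0,1\}$ is the average of the payoffs against $\{0,0\}$ and $\{1,1\}$. The game from [17] mentioned above has

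$$\mathbf M=\begin{pmatrix}3&94&46\\33&85&66\\52&2&67\end{pmatrix},$$

and its best responses are as follows.

| $D$ | $\{1,1\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,2\}$ | $\{2,3\}$ | $\{3,3\}$ |
|---|---|---|---|---|---|---|
| $F(D)$ | 3 | 2 | 3 | 1 | 2 | 3 |

Strategy 2 is chosen when exactly one neighbour plays it. So $\pi(2)=1$, $\pi(1)=\pi(3)=0$ is a reduction, and rule 90 has $\kappa=3$.

Now run $n$ copies of rule 90 side by side, which gives a rule with $2^n$ states. Playing $n$ copies of the game and adding the payoffs uses $3^n$ strategies. We shall see that this is exponentially wasteful: $O(2^{3n/2})$ strategies are enough for this rule, and for every other rule on the circle with $2^n$ states.

## 2 Convex geometry behind merged strategies

For $u:S\to\mathbb R$ write $u(D)=\sum_{s\in D}u(s)$. If we identify $D$ with its vector of multiplicities, then $\mathbb P^d(S)$ is the set of lattice points in a simplex, and the functions $u(D)$ are the affine functions on this simplex.

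A partition of a set $\Omega\subseteq\mathbb P^d(S)$ into parts $X_1,\dots,X_r$ is *induced* if there are $u_1,\dots,u_r$ such that

$$u_c(D)>u_{c'}(D)\qquad\text{whenever }D\in X_c\text{ and }c'\ne c.$$

Let $r(f)$ be the least number of parts in an induced partition of $\mathbb P^d(S)$ such that $f$ is constant on each part. Our question is really about this number.

**Lemma 2.1.** *Suppose $f$ takes exactly $p$ values. Every game that encodes $f$ has at least $r(f)$ strategies, and*

$$\kappa(f)=r(f)+q-p.$$

*A smallest game can be chosen so that, on every $d$-regular graph, $\pi$ is a period preserving bijection between its periodic configurations and those of $f$.*

We build induced partitions in stages, using some standard facts about regular subdivisions (see [6]).

**Lemma 2.2.** *Let $\Omega\subseteq\mathbb P^d(S)$.*

1. *The restriction of an induced partition of $\Omega$ to a subset is induced.*
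2. *The partition of $\Omega$ into single points is induced. So is the partition according to the number of members of $D$ that lie in a given set $I\subseteq S$.*
3. *If each part of an induced partition of $\Omega$ is given an induced partition of its own, the resulting partition of $\Omega$ is induced.*

The partition into single points already shows that $\kappa(f)$ is finite. To save strategies we must put many neighbourhoods in one part. We cannot choose the parts freely, because their affine functions must all be compatible with each other. There are two situations in which compatibility is automatic.

A *box* is a set $A_1\times\dots\times A_d\subseteq\mathbb P^d(S)$, where the $A_i$ are disjoint subsets of $S$. It consists of the multisets with one member in each $A_i$. A linear order on each $A_i$ gives the box the *product order*, in which $x\le y$ if $x_i\le y_i$ for all $i$.

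When $d=2$, a linear order on $S$ lets us view each pair as an interval. The *nesting order* on $\mathbb P^2(S)$ is containment of these intervals.

**Lemma 2.3.** *Every partition of a box into chains of a product order is induced. Every partition of $\mathbb P^2(S)$ into chains of a nesting order is induced.*

The geometry here is classical. The chains of a box are the faces of the staircase triangulation of a product of simplices [6], which is tied to the Monge property of transportation problems [2]. What matters for us is that the linear orders may be chosen after we have seen the rule.

The *width* of a finite partially ordered set is the size of its largest antichain. Dilworth's theorem [7] says that this is also the least number of chains into which the set can be partitioned. We therefore look for orders under which the level sets of $f$ have small total width.

## 3 Automata on the circle

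Consider addition modulo $q$. Under the usual order on $\{0,\dots,q-1\}$, the pairs with a given integer sum are nested. So lemmas 2.1 and 2.3 give a game with $2q-1$ strategies. When $q=2$ we recover the three strategies of rule 90.

A general rule suggests no particular order, so we choose one at random. Think of $f$ as a colouring of the edges of the complete graph on $S$, with loops. A colour that occurs on $m$ edges has expected width $O(\sqrt m)$. Essentially the same estimate was used by Malitz [15] for book embeddings, and by Dujmović and Wood [8] for queue layouts. Adding over the colours gives the following result.

**Theorem 3.1.** *Every rule $f:\mathbb P^2(S)\to S$ that takes at most $p$ values has*

$$\kappa(f)\le 5q\sqrt p+2q.$$

*In particular, every regular automaton on the circle with $q$ states is a reduction of a best response game with at most $5q^{3/2}+2q$ strategies.*

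## 4 Automata that need many strategies

Nested pairs are a very special way of grouping neighbourhoods, and one might expect some other geometry to do much better. For most rules none does.

The reason is that an induced partition carries little information. For each part and each state, record how often the state occurs in the multisets of that part. These totals determine the partition. This is Chow's argument for threshold functions [5], and a closely related count was used by Graham, Yao and Yao [11] to bound the number of patterns of shortest paths. We use it when the parts are so numerous that most of the totals are zero.

**Theorem 4.1.** *Fix $d\ge2$ and let $q\to\infty$.*

1. *For each $\varepsilon\in(0,1/e)$, the proportion of rules $f:\mathbb P^d(S)\to S$ that are encoded by a game with at most*
$$\Big(\frac1e-\varepsilon\Big)\frac{q^{\,d-1+1/d}}{(d-1)!}$$
*strategies tends to zero.*
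2. *There is a constant $c_d>0$ with the following property. Among the rules with values in a given set of $p$ states, the proportion encoded by a game with at most $c_d\,p^{1/d}q^{d-1}$ strategies tends to zero, uniformly for $2\le p\le q$.*

So almost every rule on the circle satisfies

$$(1/e-o(1))\,q^{3/2}\le\kappa(f)\le(5+o(1))\,q^{3/2}.$$

## 5 Automata on other regular graphs

When $d\ge3$ we first cut the simplex into boxes. A box $B$ will cost a number of strategies proportional to $|B|^{1-1/d}$, so we must not use too many small boxes.

**Lemma 5.1.** *For fixed $d\ge3$ there is an induced partition of $\mathbb P^d(S)$ into at most $q^{d-1}$ single points and some boxes $B_1,B_2,\dots$ such that*

$$\sum_i|B_i|^{1-1/d}=O(q^{d-1}).$$

Next we order the sides of each box at random. This requires a bound on the width of an arbitrary subset of a box.

**Theorem 5.2.** *Fix $d\ge1$ and let $H$ be any set of $m$ points in a product $A_1\times\dots\times A_d$ of finite sets. If the $A_i$ are given independent uniformly random linear orders, then the expected width of $H$ in the product order is $O(m^{1-1/d})$.*

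When no two points of $H$ share a coordinate, this is the random $d$-dimensional order of Winkler [18], whose width Brightwell [3] showed to be of order $m^{1-1/d}$ (see also the survey [4]). So the exponent cannot be improved.

The difficulty in the general case is that many points may share each coordinate. There is then too little randomness to take a union bound over all the surfaces that could carry an antichain. We get round this by revealing one coordinate at a time, so that each stage is a problem about monotone paths in a two dimensional array.

**Theorem 5.3.** *Fix $d\ge3$. Every rule $f:\mathbb P^d(S)\to S$ that takes at most $p$ values has*

$$\kappa(f)=O(p^{1/d}q^{d-1}).$$

*In particular, every rule has $\kappa(f)=O(q^{d-1+1/d})$.*

This matches theorem 4.1. On cubic graphs, for example, the order is $q^{7/3}$, and on the square lattice it is $q^{13/4}$.

We have not determined the leading constants, even on the circle, and the counting argument does not exhibit a particular rule that needs this many strategies. Also, the lower bound concerns simulations in which one vertex stands for one vertex and one step for one step. It says nothing about simulations that use blocks of vertices or run more slowly.

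## 6 Appendix

### 6.1 Proof of lemma 2.1

Suppose a game encodes $f$, and put $u_c(s)=\mathbf M_{c,\iota(s)}$. These functions induce the partition of $\mathbb P^d(S)$ into the nonempty sets $\{D:F(\iota(D))=c\}$. On such a set $f$ has the constant value $\pi(c)$. Hence at least $r(f)$ strategies are mapped by $\pi$ into the image of $f$. If the game reduces to $f$ then $\pi$ is onto, which takes at least $q-p$ further strategies.

Conversely, let $u_1,\dots,u_r$ induce a partition $X_1,\dots,X_r$ with $r=r(f)$ and with $f$ constant on each part. Take a strategy $c$ for each part, and let $\pi(c)$ be the value of $f$ on $X_c$. For each state outside the image of $f$, add one strategy $c$ that $\pi$ maps to this state, and put $u_c=u_1-1$. Define

$$\mathbf M_{c,a}=u_c(\pi(a)).$$

The payoff of $c$ against $D\in\mathbb P^d(\zeta)$ is $u_c(\pi(D))$. The unique best response is therefore the index of the part containing $\pi(D)$, and so $\pi(F(D))=f(\pi(D))$.

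Now fix a $d$-regular graph and let $F$, $f$ and $\pi$ act on configurations. For a configuration $y$ of states, let $\sigma(y)$ give each vertex the index of the part containing its neighbourhood. Then $F=\sigma\pi$ and $f=\pi\sigma$. For each $j\ge1$ it follows that $\pi$ maps the fixed points of $F^j$ bijectively to those of $f^j$, with inverse $\sigma f^{j-1}$. Since this holds for every $j$, least periods are preserved. $\square$

### 6.2 Proof of lemma 2.2

For part 1, keep the same functions and discard the empty parts.

For part 2, regard multisets as vectors. Given $E\in\Omega$, the function

$$u_E(D)=2E\cdot D-E\cdot E=\|D\|^2-\|D-E\|^2$$

is affine in $D$. For fixed $D$ it is largest exactly when $E=D$. Similarly, let $x(D)$ count the members of $D$ in $I$. The affine function $2a\,x(D)-a^2$ is largest exactly when $a=x(D)$.

For part 3, suppose the functions $u_c$ induce the first partition and the functions $v_{c,j}$ induce the partition of its part $X_c$. There are only finitely many strict inequalities to preserve, so the functions $u_c+\varepsilon v_{c,j}$ induce the refinement for all small $\varepsilon>0$. $\square$

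### 6.3 Proof of lemma 2.3

Let $\Omega$ be the box, or $\mathbb P^2(S)$, and number each linearly ordered set $1,2,\dots$ in order. In a box put $h(x)=\sum_i(x_i-1)$. In $\mathbb P^2(S)$ put $h(\{x,y\})=|y-x|$. In both cases let

$$w(D)=-(1+2+\dots+h(D)).$$

We show that for every chain $X$ there is a function $u_X$ with $u_X(D)\le w(D)$ on $\Omega$, and with equality exactly on $X$. Since $w$ does not depend on $X$, these functions induce any partition into chains.

Extend $X$ to a maximal chain $z_0<z_1<\dots<z_L$, so that $h(z_j)=j$. For $j\ge1$, the multiset $z_j$ contains exactly one state that occurs in no earlier member of the chain. Give this state the label $\tau=j$, and give the states of $z_0$ the label $\tau=0$.

In a box, define

$$u(a)=-\sum_{b\in A_i,\ b\le a}\tau(b)\qquad\text{for }a\in A_i,$$

and put $u=0$ on all other states. Then $-u(D)$ is a sum of $h(D)$ distinct positive integers, so $u(D)\le w(D)$. Equality holds exactly when these integers are $1,\dots,h(D)$, that is, when $D=z_{h(D)}$.

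In $\mathbb P^2(S)$ we have $z_0=\{s,s\}$ for some $s$. Let $-u(a)$ be the sum of the labels of the states between $s$ and $a$ inclusive. If $D=\{x,y\}$ with $x\le s\le y$, the previous argument applies unchanged. Otherwise $x$ and $y$ lie strictly on the same side of $s$. The one further from $s$ then contributes more than $h(D)$ distinct positive labels, so $u(D)<w(D)$.

In both cases $u\le w$, with equality exactly on the maximal chain. Since each $z_j$ contains a new state, we can choose $v:S\to\mathbb R$ step by step so that $v(z_j)=0$ when $z_j\in X$ and $v(z_j)=-1$ otherwise. Take $u_X=u+\varepsilon v$ with $\varepsilon>0$ small. $\square$

### 6.4 Proof of theorem 3.1

Order $S$ uniformly at random, and let $H$ be a set of $m$ pairs of distinct states. Two pairs with the same left end, or the same right end, are nested. So an antichain in $H$ is a union of vertex disjoint paths, and it contains a matching with at least half of its edges. Thus the width of $H$ is at most $2Y$, where $Y$ is the largest size of a matching in $H$ that is an antichain.

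Fix a matching with $j$ edges. There are $2^j$ ways to say which end of each edge is the left one. In an antichain the left ends and the right ends come in the same order, which for each of these choices has probability $1/j!$. Hence the number $N_j$ of antichain matchings of size $j$ satisfies

$$\mathbb E N_j\le\frac{(2m)^j}{(j!)^2}.$$

As in Kingman's bound for increasing subsequences [14], we use the fact that $N_j\ge\binom Yj$. This gives

$$\mathbb E\,5^Y\le\sum_{j\ge0}4^j\,\mathbb EN_j\le\sum_{j\ge0}\frac{(8m)^j}{(j!)^2}\le e^{2\sqrt{8m}}.$$

By Jensen's inequality, $\mathbb EY\le4\sqrt{2m}/\ln5$. Since $\ln5>1.6$, the expected width of $H$ is at most $5\sqrt{2m}$.

For each value $s$ of $f$, apply this to the set of pairs of distinct states on which $f=s$, and let $m_s$ be the size of that set. As $\sum_s2m_s=q(q-1)$, the Cauchy–Schwarz inequality bounds the expected sum of the widths by $5q\sqrt p$. Fix an order for which the sum is no larger than this.

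Partition each of these sets into chains by Dilworth's theorem, and make each of the $q$ pairs $\{x,x\}$ a chain by itself. Lemma 2.3 gives $r(f)\le5q\sqrt p+q$, and lemma 2.1 completes the proof. $\square$

### 6.5 Proof of theorem 4.1

Let $n=|\mathbb P^d(S)|$. Each state occurs altogether

$$R=\frac{dn}{q}=\binom{q+d-1}{d-1}\ge\frac{q^{d-1}}{(d-1)!}$$

times in the multisets of $\mathbb P^d(S)$.

Call a map $G:\mathbb P^d(S)\to\{1,\dots,k\}$ *admissible* if there are $u_1,\dots,u_k$ such that $G(D)$ is always the unique maximiser of $u_c(D)$. Let $N_{c,s}$ be the total number of occurrences of $s$ in the multisets $D$ with $G(D)=c$. If another map $G'$ has the same totals, then

$$\sum_Du_{G(D)}(D)=\sum_{c,s}N_{c,s}\,u_c(s)=\sum_Du_{G'(D)}(D).$$

Each term on the left is at least the corresponding term on the right, with equality only if $G(D)=G'(D)$. Hence $G=G'$.

For each $s$, the totals $N_{1,s},\dots,N_{k,s}$ are nonnegative integers with sum $R$. There are therefore at most $\binom{R+k}{R}^q$ admissible maps.

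Fix a set $\Sigma$ of $p\ge2$ states. Suppose $f$ has values in $\Sigma$ and is encoded by a game with at most $k$ strategies. Then $f=\pi\circ G$ for an admissible $G$ and some $\pi:\{1,\dots,k\}\to\Sigma$. Here missing strategies are supplied with very negative payoffs, and $\pi$ is redefined freely outside the image of $G$. So the proportion of such $f$ among the $p^n$ rules with values in $\Sigma$ is at most

$$p^{k-n}\binom{R+k}{R}^q.$$

Take $k=\lfloor\gamma R\rfloor$ with $\gamma>0$, and put

$$\psi(\gamma)=(1+\gamma)(1+1/\gamma)^\gamma.$$

This function is increasing, tends to 1 as $\gamma\to0$, and is at most $e(1+\gamma)$. By the binomial theorem,

$$\binom{R+k}{R}\le(1+\gamma)^R(1+1/\gamma)^k\le\psi(\gamma)^R.$$

Write $y=p^{1/d}$. Since $Rq=dn$, the proportion is at most

$$p^k\left(\frac{\psi(\gamma)}{y}\right)^{dn}.$$

We shall take $\gamma\le y\le\sqrt q$, so that $k\ln p\le dn\,q^{-1/2}\ln q=o(n)$. It is then enough to keep $\psi(\gamma)/y$ below a constant smaller than 1.

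For part 1, take $p=q$ and $\gamma=(1/e-\varepsilon)y$. Then $\psi(\gamma)/y\le1-e\varepsilon+e/y$, which is at most $1-\varepsilon$ for large $q$.

For part 2, choose $c\in(0,1/10]$ with $\psi(8c)\le2^{1/(2d)}$, and take $\gamma=cy$. If $y\le8$ then $\psi(\gamma)/y\le2^{-1/(2d)}$, because $y\ge2^{1/d}$. If $y>8$ then $\psi(\gamma)/y\le e/8+e/10<1$. So we may take $c_d=c/(d-1)!$. $\square$

### 6.6 Proof of lemma 5.1

Regard $S$ as a subset of $S'=\{1,\dots,2^h\}$, where $2^h<2q$. A *cell* is specified by disjoint dyadic intervals $I_1,\dots,I_r$ of $S'$ and positive integers $d_1,\dots,d_r$ with sum $d$. It consists of the multisets with exactly $d_i$ members in $I_i$ for each $i$.

Start with the single cell $\mathbb P^d(S')$. Whenever a cell has $d_i\ge2$ and $|I_i|\ge2$ for some $i$, halve $I_i$ and split the cell according to the number of members in the left half. The parts are again cells.

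When this process stops, each cell is either a box or consists entirely of multisets with a repeated state. Split the cells of the second kind into single points, and restrict everything to $\mathbb P^d(S)$. The result is induced by lemma 2.2. Boxes restrict to boxes or disappear, and at most $q^{d-1}$ multisets in $\mathbb P^d(S)$ have a repeated state.

Put $\alpha=1-1/d$. Let $Z_j(h)$ be the sum of $|B|^\alpha$ over the boxes produced by the same process for multisets of size $j$ in an interval of length $2^h$. We have $Z_0(h)=1$ and $Z_1(h)=2^{\alpha h}$. The two halves of an interval are subdivided independently, so for $j\ge2$,

$$Z_j(0)=0,\qquad Z_j(h)=\sum_{a=0}^jZ_a(h-1)Z_{j-a}(h-1).$$

Write $z_j(h)=2^{-j\alpha h}Z_j(h)$. Then $z_1(h)=1$, and for $j\ge2$,

$$z_j(h)=2^{1-j\alpha}z_j(h-1)+2^{-j\alpha}\sum_{a=1}^{j-1}z_a(h-1)z_{j-a}(h-1).$$

Since $d\ge3$ we have $j\alpha\ge4/3$, so the first coefficient is less than 1. By induction on $j$, each $z_j$ is bounded as a function of $h$. Hence $Z_d(h)=O(2^{d\alpha h})=O(q^{d-1})$. $\square$

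### 6.7 Proof of theorem 5.2

We generate the orders by giving every element $v$ of every $A_i$ an independent uniform position $U(v)\in[0,1)$. The first lemma is the two dimensional estimate used at each stage.

**Lemma 6.1.** *Let $t$ and $\beta$ be positive integers. Let $g(a,v)$ be nonnegative integers, indexed by rows $a\in\{1,\dots,\ell\}$ and by finitely many columns $v$, with every row sum at most $t\beta$. Give the columns independent uniform positions $U(v)\in[0,1)$, and let*

$$L=\max_\varphi\sum_vg(\varphi(U(v)),v),$$

*where $\varphi$ ranges over the nonincreasing maps $[0,1)\to\{1,\dots,\ell\}$. Then*

$$\frac{\mathbb EL}{\beta}\le62t+\frac{30}{t}\sum_{a,v}\left(\frac{g(a,v)}{\beta}+\frac{g(a,v)^3}{\beta^3}\right).$$

*Proof.* First consider any array $g$ of zeros and ones, with $N$ ones in all and $\rho(a)$ ones in row $a$. We claim that

$$\mathbb E\sup_\varphi\left[\sum_vg(\varphi(U(v)),v)-2\int_0^1\rho(\varphi(x))\,dx\right]\le30\sqrt N.\tag{1}$$

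We may assume $N\ge1$. Let $b=\lceil\sqrt N\rceil$. List the ones row by row, and mark each row containing a one whose place in the list is a multiple of $b$. Divide the rows into *bands*, each being either a marked row or a maximal run of unmarked rows. There are at most $2b+1$ bands, and an unmarked band contains fewer than $b$ ones. Also cut $[0,1)$ into $b$ equal intervals.

Let $\Gamma(\varphi)$ be the set of pairs $(B,J)$, with $B$ a band and $J$ one of these intervals, such that $\varphi(J)$ meets $B$. These pairs lie on a monotone lattice path with at most $3b$ cells. There are at most $2^{3b}$ such paths, so at most $2^{6b}$ sets $\Gamma$ can occur.

For each such $\Gamma$, let $X_\Gamma$ count the columns $v$ for which there is a pair $(B,J)\in\Gamma$ such that $U(v)\in J$ and column $v$ has a one in $B$. This is a sum of independent indicators, and its mean is at most

$$\mu_\Gamma=\frac1b\sum_{(B,J)\in\Gamma}\ \sum_{a\in B}\rho(a).$$

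Hence $\mathbb Ee^{X_\Gamma}\le e^{(e-1)\mu_\Gamma}\le e^{2\mu_\Gamma}$. Summing over $\Gamma$ and using Jensen's inequality, we get

$$\mathbb E\max_\Gamma(X_\Gamma-2\mu_\Gamma)\le6b\ln2.$$

Now take $\Gamma=\Gamma(\varphi)$. The sum over $v$ in (1) is at most $X_\Gamma$. The unmarked bands contribute at most $3b$ to $\mu_\Gamma$. For a marked row $a$, the set $\varphi^{-1}(a)$ is an interval, and if its length is $x$ then it meets at most $bx+2$ of the intervals $J$. So

$$\mu_\Gamma\le3b+\int_0^1\rho(\varphi(x))\,dx+\frac{2N}{b}\le\int_0^1\rho(\varphi(x))\,dx+5b.$$

The left side of (1) is therefore at most $(6\ln2+10)b\le30\sqrt N$, as claimed.

Return to the array in the lemma. It is the sum over integers $\lambda\ge1$ of the indicator arrays of $\{g\ge\lambda\}$. Let $N_\lambda$ be the number of entries that are at least $\lambda$, and apply (1) to each indicator array. For any $\varphi$ the integrals add up to at most $t\beta$, so

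$$\mathbb EL\le2t\beta+30\sum_{\lambda\ge1}\sqrt{N_\lambda}.$$

Let $Q_1=\sum g/\beta$ and $Q_3=\sum g^3/\beta^3$. We use $N_\lambda\le\beta Q_1/\lambda$ for $\lambda\le\beta$, and $N_\lambda\le\beta^3Q_3/\lambda^3$ for $\lambda>\beta$. This gives

$$\sum_{\lambda\ge1}\sqrt{N_\lambda}\le2\beta\big(\sqrt{Q_1}+\sqrt{Q_3}\big)\le\beta\left(2t+\frac{Q_1+Q_3}{t}\right),$$

and the lemma follows. $\square$

Let $t$ be a positive integer. Call $H\subseteq A_1\times\dots\times A_d$ *$t$-thin* if, for every $0\le j\le d$, prescribing the values of any $j$ coordinates leaves at most $t^{d-j}$ points of $H$. In particular $|H|\le t^d$.

**Lemma 6.2.** *For each fixed $d\ge1$, a $t$-thin set has expected width $O(t^{d-1})$.*

*Proof.* Cut $[0,1)$ into $t$ equal *bins*. For $i=1,\dots,d$ we shall partition $H$ into nonempty *blocks*, and partition the blocks into ordered *sequences*. Stage $i$ will depend only on the positions of the elements of $A_1,\dots,A_i$, and will have the following properties.

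- (a) Each block has at most $t^{d-i}$ points. For each $j\le i$, the $j$th coordinates of these points have positions in one bin.
- (b) If $X$ precedes $X'$ in a sequence, then $U(x_j)\le U(x'_j)$ for all $x\in X$, $x'\in X'$ and $j\le i$.
- (c) There are at most $(i+1)t^i$ blocks, and the expected number of sequences is $O(t^{i-1})$.

At stage $d$ the blocks are single points and the sequences are chains, so this will prove the lemma. All ties and choices below are settled by fixed rules.

For stage 1, sort $H$ by $U(x_1)$ and cut the list at the boundaries of the bins. Cut each piece into runs of $t^{d-1}$ points and at most one shorter run. This gives at most $2t$ blocks, which form a single sequence.

*The new blocks.* Suppose stage $i<d$ is complete, and let $\beta=t^{d-i-1}$. Call $U(x_{i+1})$ the *height* of $x$. Sort each block by height and cut it at the boundaries of the bins. Cut each piece into *full* runs of $\beta$ points and at most one *short* run. These runs are the new blocks. They satisfy (a), and their number is at most

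$$|H|/\beta+t\cdot(i+1)t^i\le(i+2)t^{i+1}.$$

*The new sequences.* Fix an old sequence $X_1,\dots,X_\ell$, and say that a new block is in row $a$ if it lies in $X_a$. Write $Y\prec Y'$ if $Y$ is in a strictly earlier row than $Y'$ and every height in $Y$ is at most every height in $Y'$. This is a strict partial order, and its chains satisfy (b) for stage $i+1$. We partition it into as few chains as possible and take these as new sequences.

To bound their number, put

$$g(a,v)=|\{x\in X_a:x_{i+1}=v\}|.$$

By (a) the row sums are at most $t\beta$. Let $L$ be as in lemma 6.1. Take any antichain of new blocks and discard its first and last member in each row, in the sorted order. This removes at most $2\ell$ blocks.

Suppose $x$ and $x'$ belong to surviving blocks in rows $a<a'$. Let $Y$ be the discarded first member in row $a$, and let $Y'$ be the discarded last member in row $a'$. Since $Y\not\prec Y'$, the greatest height in $Y$ exceeds the least height in $Y'$. The height of $x$ is at least the former, and the height of $x'$ is at most the latter. So $x$ is strictly higher than $x'$.

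Consequently there is a nonincreasing map $\varphi$ that sends the height of each surviving point to its row. There are thus at most $L$ surviving points, and at most $L/\beta$ surviving full blocks. The graph of $\varphi$ meets at most $\ell+t$ pairs consisting of a row and a bin, and each pair holds at most one short block. By Dilworth's theorem, the old sequence yields at most

$$3\ell+t+L/\beta\tag{2}$$

new sequences.

*The expected number of sequences.* Summed over all the old sequences, the entries $g(a,v)$ add up to $|H|$. By (a), their cubes add up to at most the number $T$ of triples $(x,y,z)\in H^3$ that have $x_{i+1}=y_{i+1}=z_{i+1}$ and share a bin in each of the first $i$ coordinates. We claim that

$$\mathbb ET\le6^i\beta^2|H|.\tag{3}$$

A triple shares these bins with probability $\prod_{j\le i}t^{1-|\{x_j,y_j,z_j\}|}$. Fix $x$. There are $2^i$ ways to specify the set of $j\le i$ for which $y_j=x_j$. If this set has size $h$, thinness allows at most $t^{d-1-h}$ choices of $y$, and each contributes a factor $t^{-(i-h)}$ to the probability. The product of these two numbers is $\beta$. Given $x$ and $y$, there are at most $3^i$ ways to specify whether each $z_j$ equals $x_j$, equals $y_j$, or is new. The same calculation gives a factor at most $\beta$ for each of them. This proves (3).

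The positions of the elements of $A_{i+1}$ are independent of stage $i$. We may therefore condition on that stage, apply lemma 6.1 to (2), and sum over the old sequences. Their lengths add up to at most $(i+1)t^i$. If $K_i$ is the expected number of sequences at stage $i$, then (3) and $|H|/\beta\le t^{i+1}$ give

$$K_{i+1}\le3(i+1)t^i+63tK_i+30(1+6^i)t^i=O(t^i).$$

This establishes (c) for stage $i+1$. $\square$

Finally, let $H$ be any set of $m\ge1$ points and put $t=\lceil m^{1/d}\rceil$. We cut $H$ into pieces before choosing the orders.

If the set that remains is not $t$-thin, choose a largest set $I$ of coordinates on which some prescribed values are shared by more than $t^{d-|I|}$ remaining points. We have $|I|>0$ because $m\le t^d$, and $|I|<d$ because the points are distinct. Remove exactly $t^{d-|I|}$ of these points as one piece $P$.

The piece $P$ is constant on $I$, so it has the same width as its projection to the other $d-|I|$ coordinates. By the maximality of $I$, this projection is $t$-thin. Lemma 6.2 shows that $P$ has expected width $O(t^{d-|I|-1})=O(|P|/t)$.

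Continue until the remainder is $t$-thin. The width of a union is at most the sum of the widths, so the expected width of $H$ is

$$O(m/t+t^{d-1})=O(m^{1-1/d}).\qquad\square$$

### 6.8 Proof of theorem 5.3

Take the partition from lemma 5.1 and consider one of its boxes $B$. For each value $s$ of $f$, let $H_s=B\cap f^{-1}(s)$. Order the sides of $B$ at random. By theorem 5.2 and Hölder's inequality, the expected sum of the widths of the sets $H_s$ is

$$O\Big(\sum_s|H_s|^{1-1/d}\Big)=O\big(p^{1/d}|B|^{1-1/d}\big).$$

Fix orders for which the sum is at most its expectation, and partition each $H_s$ into chains by Dilworth's theorem. By lemma 2.3 this gives an induced partition of $B$, and $f$ is constant on each part.

Do this in every box. By lemma 2.2 the resulting partition of $\mathbb P^d(S)$ is induced, so

$$r(f)\le q^{d-1}+O\Big(p^{1/d}\sum_i|B_i|^{1-1/d}\Big)=O(p^{1/d}q^{d-1}).$$

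Lemma 2.1 gives the same bound for $\kappa(f)$. $\square$
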